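# EQUITABLE COLORINGS OF DISJOINT COPIES AND OF GRAPHS WITH SMALL COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Keywords:** equitable graph coloring, disconnected graphs, equitable chromatic threshold, majorization.

**Abstract.** A disconnected graph may have an equitable coloring with far fewer colors than its components need. We ask how many components guarantee an equitable $k$-coloring when nothing is known about their structure except that they are $r$-colorable.

For identical components we give the exact answer. The union of $t$ copies of $H$ has an equitable $k$-coloring for every $r$-colorable $H$ if and only if $t(k-r)\ge k-\gcd(k,t)$.

For arbitrary components we give an asymptotically sharp answer. Among $r$-colorable graphs in which each component holds at most a fraction $\gamma$ of the vertices, the largest equitable chromatic number is $r+(1+o(1))r\sqrt\gamma+O(1)$ as $\gamma\to0$, uniformly in $r\ge2$. The same holds for the equitable chromatic threshold.

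## 1 Introduction

When conflicting tasks must be distributed evenly, they often come from independent projects, and the imbalance of one project can be offset by the others. This leads to equitable colorings of disconnected graphs.

Let $G$ be a simple graph on $n$ vertices. An *equitable $k$-coloring*, or *$k$-eqcol*, is a partition of its vertices into $k$ stable sets of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Empty classes are allowed when $k>n$. We write $\mathscr A(G)$ for the set of $k\le n$ such that $G$ has a $k$-eqcol, and $\chi_{eq}(G)$ for its least element. The *equitable chromatic threshold* $\chi^*_{eq}(G)$ is the least $k$ such that $G$ has a $k'$-eqcol for all $k'\ge k$. The disjoint union of $t$ copies of $H$ is denoted by $tH$.

Méndez-Díaz et al. (2008) express the dimension of their equitable coloring polytope in terms of $|\mathscr A(G)|$, and they point out two difficulties. The set $\mathscr A(G)$ may have gaps. Moreover, components cannot be treated separately, since $\chi_{eq}(K_{1,5})=4$ while $\chi_{eq}(3K_{1,5})=3$. Their example suggests that the second difficulty may remedy the first: *how many components does it take to close the gaps and bring $\chi_{eq}$ near $\chi$?*

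Two facts of this kind are known. If every component has a $k$-eqcol, so does the graph (see Kaul et al., 2020). Also, $kH$ has a $k$-eqcol whenever $H$ is $k$-colorable, by rotating the colors (Chen et al., 2009, Corollary 5).

General bounds depend instead on the maximum degree $\Delta$, starting with $\chi^*_{eq}\le\Delta+1$ (Hajnal and Szemerédi, 1970). Marashdeh (2026) shows that, for fixed $r\geq 2$ and fixed $\zeta>r$, the largest $\chi_{eq}$ of an $r$-colorable graph with $n\ge\zeta\Delta$ has order $\sqrt{\Delta/\ln\Delta}$. Thus a small ratio $\Delta/n$ does not bound $\chi_{eq}$ in terms of $\chi$. We show that small components do. We know of no earlier sharp bounds in terms of $\chi$ and the number or relative size of the components.

The answer depends strongly on whether the components are isomorphic. For an $(r+1)$-eqcol, $r$ copies of an $r$-colorable graph always suffice. If the components merely have the same order, then $(1/2+o(1))r^2$ of them are sufficient and, in the worst case, necessary as $r\to\infty$.

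In the next section we reduce the problem to a distribution of weights. Section 3 treats copies, and Section 4 treats arbitrary components.

## 2 Modelling equity by weights

Let $G$ be a disjoint union of $r$-colorable graphs, which we call *blocks*. Fix an $r$-coloring of each block and call its classes, possibly empty, *parts*. Give each vertex weight $k/n$, so that the total weight is $k$.

To *place* a block, we split the weight of each part into nonnegative real *pieces*, and assign all the pieces of the block to distinct colors in $\{1,\dots,k\}$. Adding zero pieces, we may assume that there are exactly $k$ of them. The *load* of a color is the weight it receives. The *spread* is the largest difference between two loads. A *plan* is a placement of all the blocks in which every load is 1.

**Lemma 1.** *If there is a plan, then $G$ has a $k$-eqcol.*

*Proof.* Take a variable $y_{Pj}\ge0$ whenever the plan assigns a piece of the part $P$ to color $j$, and consider
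$$\sum_j y_{Pj}=|P|\quad\forall P,\qquad \lfloor n/k\rfloor\le\sum_P y_{Pj}\le\lceil n/k\rceil\quad\forall j.$$
The plan, multiplied by $n/k$, is a solution. The constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular and there is an integer solution. Give color $j$ to $y_{Pj}$ vertices of $P$. Each class meets at most one part of each block, so it is stable. ∎

Approximate balance is obtained by the usual greedy rule.

**Lemma 2.** *Let each of several blocks be split into at most $k$ pieces of weight at most $\beta$. Suppose that some pieces have prescribed colors, distinct within each block, and that each color is prescribed at most $p$ times in total. Then the placement can be completed with spread at most $(2p+1)\beta$.*

*Proof.* Add the blocks one at a time. Put the prescribed pieces of the current block in their colors. Assign its other pieces to the other colors, giving larger pieces to smaller current loads.

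Let $D$ be the absolute difference between the loads of two fixed colors. If neither color is prescribed in the current block, the new difference is at most $\max\{D,\beta\}$. Otherwise it is at most $D+\beta$, and this happens at most $2p$ times. ∎

## 3 Copies of a graph

In this section the blocks are the copies of $H$.

**Theorem 3.** *Let $r,t,k$ be positive integers. The graph $tH$ has a $k$-eqcol for every $r$-colorable graph $H$ if and only if*
$$t(k-r)\ \ge\ k-\gcd(k,t).\tag{1}$$

Informally, each copy offers $k-r$ degrees of freedom, while equity imposes $k-1$ equations, of which symmetry can save $\gcd(k,t)-1$. A similar count appears in the theorem of Dobbins (2015) on barycenters of points in a polytope skeleton, which we do not use.

Sufficiency follows from Lemma 1 and the next proposition. Its proof combines the one-dimensional Steinitz rearrangement, the wrap-around rule of McNaughton (1959), and a peeling step like the one in the alias method of Walker (1977).

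**Proposition 4.** *Suppose that (1) holds. If each of $t$ blocks has parts of weights $a_1,\dots,a_r\ge0$, with $\sum_i a_i=k/t$, then there is a plan.*

*Proof.* Condition (1) implies $r\le k$. If $t=1$, it implies $r=1$, and we split the only part evenly. We fix $t\ge2$ and use induction on $k$.

*Case 1: $k$ divides $t$.* Assign part $i$ of block $c$ to color $i+c \bmod k$. All loads are equal.

*Case 2: $k<t$ and $k$ does not divide $t$.* Now (1) gives $r<k$. Add zero parts until there are $k-1$, and let $a$ be the largest weight of a part. By Lemma 2, we can place $t-k$ blocks with spread at most $a$. Let $u_j$ be the load of color $j$ minus the mean load. Then $\sum_j u_j=0$, and all $u_j$ lie in an interval $[-A,a-A]$ containing 0.

Renumber the colors so that all partial sums $s_j=u_1+\dots+u_j$ lie in this interval. It suffices to take a nonpositive term next when the current sum is nonnegative, and a positive term otherwise. Note that $s_0=s_k=0$.

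Number the other blocks $1,\dots,k$, and read colors modulo $k$. Block $j$ splits its largest part, giving $a-A-s_j$ to color $j$ and $A+s_j$ to color $j+1$. Its other parts go, in a fixed order, to colors $j+2,\dots,j+k-1$. From these $k$ blocks, color $j$ receives each of the other parts once, together with
$$(a-A-s_j)+(A+s_{j-1})=a-u_j.$$
This cancels the deviation $u_j$, so all loads are equal.

In the remaining cases $k>t$. Since $t(k-t)-(k-1)=(t-1)(k-t-1)\ge0$, condition (1) holds for $r=t$. Adding zero parts if necessary, we may therefore assume $r\ge t$. Sort the weights so that $a_1\le\dots\le a_r$.

*Case 3: $k>t$ and $a_1+\dots+a_{t-1}\ge1$.* Let $\ell=\operatorname{lcm}(t,r)$. For $p=0,\dots,tr-1$, put in position $p$ the part with index $p+\lfloor p/\ell\rfloor \bmod r$ of block $p\bmod t$. (Chen et al., 2009, use a similar shift to build a Latin square.)

Every part is listed exactly once. Indeed, by the Chinese remainder theorem, the positions with $\lfloor p/\ell\rfloor=b$ list precisely the pairs of a block $c$ and an index $i$ with $i-c\equiv b\pmod{\gcd(t,r)}$.

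Over $t-1$ consecutive positions, the numbers $p+\lfloor p/\ell\rfloor$ are distinct and differ by at most $t-1<r$. The corresponding parts have distinct indices, so their total weight is at least 1.

Lay the parts in this order along $[0,k]$, as segments whose lengths are their weights, and give $[j-1,j]$ to color $j$. This interval cannot overlap, in positive length, two segments whose positions differ by $t$ or more, because the segments between them already have total length at least 1. Hence its pieces come from distinct blocks, and we have a plan.

*Case 4: $k>t$ and $a_1+\dots+a_{t-1}<1$.* The $t$ largest weights sum to at least $k/r\ge1$. Let $s$ be the least index with $a_s+\dots+a_{s+t-1}\ge1$. Then $a_s+\dots+a_{s+t-2}<1$, by the case assumption if $s=1$ and by minimality otherwise.

From each block take the whole parts $s,\dots,s+t-2$, and a piece of part $s+t-1$ that brings their total to 1. Assign these $t$ pieces cyclically to $t$ colors, as in Case 1. These colors get load 1.

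There remain $k-t$ colors and $t$ identical blocks, each with $r-t+1$ parts and weight $(k-t)/t$. Both sides of (1) have decreased by $t$, so the induction hypothesis completes the plan. ∎

Next we prove necessity. One graph serves for all $k$ up to any given bound.

**Proposition 5.** *Given positive integers $r,t,K$, let $Q=Kt+1$, and let $H$ be the complete $r$-partite graph with part sizes $n_i=K!\,Q^i$, $1\le i\le r$. If $k\le K$ and $tH$ has a $k$-eqcol, then (1) holds.*

*Proof.* All classes have size exactly $t\sum_i n_i/k$. Form a bipartite graph $\Gamma$ on the $tr$ parts and the $k$ classes, joining a part to the classes that meet it. A class meets at most one part of each copy. So $\Gamma$ has at most $tk$ edges, and hence at least $tr+k-tk$ components.

Consider a component of $\Gamma$ containing $k'$ classes and $t_i$ copies of part $i$. We have $k'\ge1$. Counting its vertices of $tH$ in two ways gives
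$$\sum_{i=1}^r (kt_i-k't)\,Q^i=0.$$
The coefficients have absolute value less than $Q$. The first nonzero one would be divisible by $Q$, so they all vanish. Thus $k$ divides $k't$, and $k'\ge k/\gcd(k,t)$.

It follows that $\Gamma$ has at most $\gcd(k,t)$ components. Therefore $tr+k-tk\le\gcd(k,t)$, which is (1). ∎

This proves Theorem 3. Solving (1) for $k$, we obtain the following formula.

**Corollary 6.** *Let $r,t\ge2$, and write $r=q(t-1)+\rho$ with $2\le\rho\le t$. Over all $r$-colorable $H$, the maxima of $\chi_{eq}(tH)$ and of $\chi^*_{eq}(tH)$ are both equal to*
$$\kappa(r,t)=\begin{cases}r+q&\text{if }\rho\text{ divides }t,\\ r+q+1&\text{otherwise.}\end{cases}$$
*In particular, $\kappa(r,2)=2r-2$.*

*Proof.* Condition (1) reads $tr-(t-1)k\le\gcd(k,t)$. Its left side is at most 1 for $k>r+q$, and exceeds $t$ for $k<r+q$. For $k=r+q=qt+\rho$, the condition becomes $\rho\le\gcd(\rho,t)$. Hence (1) holds exactly when $k\ge\kappa(r,t)$. Apply Theorem 3, and Proposition 5 with $K=\kappa(r,t)$. ∎

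Table 1 lists some values. The example $3K_{1,5}$ attains $\kappa(2,3)=3$.

| | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|
| $t=2$ | 2 | 4 | 6 | 8 | 10 |
| $t=3$ | 3 | 3 | 6 | 6 | 9 |
| $t=4$ | 2 | 4 | 4 | 6 | 8 |
| $t=5$ | 3 | 4 | 5 | 5 | 8 |

Table 1: Values of $\kappa(r,t)$.

## 4 Arbitrary components

From now on, the blocks are the connected components of $G$.

**Theorem 7.** *Let $k>r\ge2$ and $d=k-r$.*

1. *Let $G$ be an $r$-colorable graph whose components have at most $\gamma n$ vertices each. Then $G$ has a $k$-eqcol provided that*
$$\gamma\ \le\ \bigl(1-20\gamma^{1/8}\bigr)\,\frac{d(d+1)}{k^2}.\tag{2}$$
2. *If a positive integer $t$ satisfies*
$$\frac1t>\frac{d(d+1)}{k(r-1)},$$
*then some $r$-chromatic graph with $t$ components, all of the same order, has $\chi_{eq}>k$.*

Thus the critical fraction is $(1+o(1))\,d(d+1)/k^2$ whenever $d/k\to0$. Condition (2) requires a very small $\gamma$, and we have not optimized its error term. Proposition 11 gives a moderate constant for $d=1$.

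To prove the first part, we use a few components to link the colors along a path, so that weight can move between consecutive colors. We then place the other components accurately enough for the links to absorb the error. We start by choosing the pieces.

**Lemma 8.** *Consider a block of weight $\mu>0$ and an integer $e\ge1$. For some $\alpha\in(0,\mu/e]$, the block can be split into at most $r+e-1$ pieces of weight at most $\alpha$, at least $e$ of which have weight exactly $\alpha$.*

*Proof.* Let $a_i$ range over the positive weights of parts. Let $\alpha$ be the $e$th largest of the quotients $a_i/q$, $q=1,2,\dots$, counted with multiplicity. Split each part into pieces of weight $\alpha$ and at most one smaller positive remainder.

At least $e$ pieces have weight $\alpha$, so $e\alpha\le\mu$. Part $i$ yields $1+|\{q:a_i/q>\alpha\}|$ pieces, and at most $e-1$ quotients exceed $\alpha$. ∎

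For vectors of equal length, $v\prec z$ means that they have the same sum and that, for every $s$, the $s$ largest entries of $v$ sum to at most the $s$ largest entries of $z$.

The *profile* of a family of split blocks is the vector $z$ in which $z_s$ is the sum, over the blocks, of their $s$th largest pieces. The next lemma is a discrete form of the reduction step in inductive proofs of the Schur–Horn theorem (compare Chan and Li, 1983).

**Lemma 9.** *Let each of several blocks be split into $k$ pieces of weight at most $\alpha$, with profile $z$. Let $y\in\mathbb R^k$ have the same sum as $z$. Suppose that $v\prec z$ for every $v$ with this sum and $\|v-y\|_\infty\le\alpha$. Then the pieces can be placed with loads $v_j$ such that the errors $c_j=\sum_{i\le j}(v_i-y_i)$ satisfy $|c_j|\le\alpha/2$ for all $j$.*

*Proof.* We fill the colors in order. Let $z^j$ be the profile of the pieces left before color $j$ is filled, so $z^j$ has $k-j+1$ entries.

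For $j<k$ we will choose an index $p$, and each block will give color $j$ its $p$th or its $(p+1)$th largest remaining piece. Then $z^{j+1}$ arises from $z^j$ by replacing the entries $z^j_p,z^j_{p+1}$ with the single entry $z^j_p+z^j_{p+1}-v_j$. For every vector $u$, this gives
$$(v_j,u)\prec z^j\quad\Longrightarrow\quad u\prec z^{j+1}.\tag{3}$$
Indeed, the first $s$ entries of $z^{j+1}$ sum to $z^j_1+\dots+z^j_s$ if $s<p$, and to $z^j_1+\dots+z^j_{s+1}-v_j$ if $s\ge p$. Under the premise of (3), both expressions bound the sum of any $s$ entries of $u$.

Suppose that the colors before $j<k$ have been filled in this way, with errors of absolute value at most $\alpha/2$. Put $w=y_j-c_{j-1}$, where $c_0=0$. The vector
$$(v_1,\dots,v_{j-1},w,y_{j+1},\dots,y_k)$$
has the same sum as $y$ and is within $\alpha$ of it in every coordinate. By the hypothesis and repeated use of (3), $(w,y_{j+1},\dots,y_k)\prec z^j$. Hence $z^j_p\ge w\ge z^j_{p+1}$ for some $p$.

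Start with the $(p+1)$th piece of every block, and switch the blocks one at a time to their $p$th piece. The total rises from $z^j_{p+1}$ to $z^j_p$ in steps of at most $\alpha$. Some choice therefore has a total $v_j$ with $|c_j|=|v_j-w|\le\alpha/2$.

Color $k$ takes the remaining pieces, and $c_k=0$. ∎

We now describe the links. Fix an integer $e$ with $1\le e\le(d+1)/2$. Split every component by Lemma 8, and call its number $\alpha$ its *scale*.

Partition the edges $\{j,j+1\}$ of the path on the colors into the least possible number $h$ of matchings, each with at most $e$ edges. Treating odd and even edges separately shows that $h\le k/e+2$. For $e=1$ we have $h=k-1$.

Given a family $F$ of $h$ components, assign one matching to each. For every edge of its matching, a component halves a piece whose weight is its scale, and prescribes the halves to the two ends. The component then has at most $r+2e-1\le k$ pieces, and each color is prescribed at most twice in total. A placement of $F$ respecting these prescriptions is called *linked*.

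**Lemma 10.** *Partition the components into families $T,F,R$, with $|F|=h$. Suppose that $T\cup F$ is placed with loads $L_j$, where $F$ is linked and $T$ may be split in any way. Let $\alpha$ be the least scale in $F$, and suppose that no scale in $R$ exceeds it. Let $M$ and $z$ be the weight and the profile of $R$, and put*
$$\mathcal V=\Bigl\{v\in\mathbb R^k:\ \sum_jv_j=M,\quad |v_j-(1-L_j)|\le\alpha\ \ \forall j\Bigr\}.$$
*If $v\prec z$ for all $v\in\mathcal V$, then there is a plan. This holds in particular if every coordinate of every $v\in\mathcal V$ lies in $[0,\,M/(r+e-1)]$.*

*Proof.* Place $R$ by Lemma 9 with $y_j=1-L_j$. The total load of color $j$ becomes $1+c_j-c_{j-1}$, where $c_0=c_k=0$.

For each $j<k$, move the signed amount $c_j$ from color $j$ to color $j+1$, between the two halves prescribed on that edge. The halves belong to the same part and weigh at least $\alpha/2$ each, so the result is still a placement. Every load is now 1.

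For the last assertion, $z$ is nonincreasing and has at most $r'=r+e-1$ nonzero entries. Its first $s$ entries thus sum to at least $\min\{sM/r',M\}$, which bounds the sum of any $s$ entries of $v$. ∎

As a first application, we have an explicit bound for one additional color.

**Proposition 11.** *An $r$-colorable graph whose components have at most $n/(2r(r+1))$ vertices each has an $(r+1)$-eqcol.*

*Proof.* Take $k=r+1$, $e=1$ and $T=\varnothing$. Let $F$ consist of the $r$ components of largest scale, in any linked placement. Each component weighs at most $1/(2r)$. Hence $0\le L_j\le1/2$, $\alpha\le1/(2r)$ and $M\ge r+1/2$. Every $v\in\mathcal V$ satisfies $0\le v_j\le1+1/(2r)\le M/r$, so Lemmas 10 and 1 apply. ∎

*Proof of Theorem 7, part 1.* Put $\delta=d/k$ and $\eta=\frac52\gamma^{1/8}$. By (2), $\eta<1/8$ and $\gamma\le2\delta^2$. Since $\eta^4\ge39\sqrt\gamma$, it follows that
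$$\gamma\le\eta^4\delta/25.\tag{4}$$
Also by (2), each component has weight at most
$$\gamma k\le(1-8\eta)(d+1)\delta.\tag{5}$$

Take $e=\lceil\eta d\rceil\le(d+1)/2$. By (5) and Lemma 8, all scales are at most $B=2\delta/\eta$. Let $N=\lceil24/(\eta^3\delta)\rceil$. Since $h\le1/(\eta\delta)+2$, we have $N+2h\le25/(\eta^3\delta)$, and (4) gives
$$(N+2h)\gamma\le\eta.\tag{6}$$
In particular, there are more than $N+2h$ components. Call a component *coarse* if its scale exceeds $\eta\delta$. In both cases below we verify the hypothesis of Lemma 10, using that the numbers $1-L_j$ have mean $M/k$.

*Case 1: fewer than $N+h$ components are coarse.* Let $T$ consist of the coarse components, $F$ of the $h$ components of largest scale among the others, and $R$ of the rest. Then $\alpha\le\eta\delta$, and $M/k\ge1-\eta$ by (6).

Split the members of $T$ afresh, using Lemma 8 with $d+1$ in place of $e$. By (5), each has at most $k$ pieces, of weight at most $(1-8\eta)\delta$. Lemma 2 places $T$ with spread at most $(1-8\eta)\delta$. Separately, it gives a linked placement of $F$ with spread at most $5\eta\delta$. Thus every $v\in\mathcal V$ satisfies
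$$|v_j-M/k|\le(1-8\eta)\delta+5\eta\delta+\eta\delta=(1-2\eta)\delta.$$
As $\delta<1$, this gives $v_j\ge0$. It also gives $v_j\le M/(r+e-1)$, because
$$\frac M{r+e-1}-\frac Mk=\frac Mk\cdot\frac{d-e+1}{r+e-1}\ge(1-\eta)^2\delta\ge(1-2\eta)\delta.$$

*Case 2: at least $N+h$ components are coarse.* Let $T=\varnothing$, let $F$ consist of the $h$ components of largest scale, and let $R$ consist of the rest. Lemma 2 gives a linked placement of $F$ with spread at most $5B$. Hence every $v\in\mathcal V$ satisfies $|v_j-M/k|\le6B$. Since these deviations sum to zero, any $s$ entries of $v$ sum to at most
$$sM/k+6B\min\{s,k-s\}.\tag{7}$$

Put $\sigma(s)=z_1+\dots+z_s-sM/k$. This function is concave on $\{0,\dots,k\}$ and vanishes at both ends. A component of weight $\mu$ contributes to $\sigma(e)$ the sum of its $e$ largest pieces minus $e\mu/k$, which is nonnegative. By (4), a coarse component contributes at least $e(\eta\delta-\gamma)\ge\eta^2d\delta/2$. As $R$ contains at least $N$ coarse components,
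$$\sigma(e)\ge12d/\eta=6Bk.$$
Concavity now gives
$$\sigma(s)\ge\sigma(e)\min\Bigl\{\frac se,\frac{k-s}{k-e}\Bigr\}\ge6B\min\{s,k-s\}.$$
Together with (7), this proves $v\prec z$.

In both cases there is a plan, and Lemma 1 yields a $k$-eqcol. ∎

*Proof of Theorem 7, part 2.* Let $q=\min\{t,\lfloor(k-1)/(d+1)\rfloor\}$, so that $1\le q\le t$. We have
$$q(d+1)<k\qquad\text{and}\qquad td<qk.\tag{8}$$
The first inequality is immediate, and so is the second when $q=t$. When $q<t$, the second follows from $q\ge(r-1)/(d+1)$ and the hypothesis on $t$. Both remain true when $k$ and $d$ decrease by the same amount, because $1\le q\le t$.

Let $c$ be a large multiple of $r$, and let $G$ consist of $t$ complete $r$-partite graphs of order $c$. Of these, $q$ have $r-1$ singleton parts and one large part. The others have all parts of size $c/r$.

Consider a coloring of $G$ with $k'$ colors, $r\le k'\le k$. Each large part meets at most $k'-r+1$ classes. By the first inequality of (8), some class avoids all $q$ large parts, and so it has at most $q+(t-q)c/r$ vertices. The second inequality gives $(t-q)/r<t/k'$. For sufficiently large $c$, this class has fewer than $\lfloor tc/k'\rfloor$ vertices, for each of the finitely many $k'$. Hence $\chi_{eq}(G)>k$. ∎

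**Corollary 12.** *Over the $r$-colorable graphs whose components have at most $\gamma n$ vertices each, the maxima of $\chi_{eq}$ and of $\chi^*_{eq}$ are both*
$$r+(1+o(1))\,r\sqrt\gamma+O(1)$$
*as $\gamma\to0$, uniformly in $r\ge2$.*

*Proof.* For small $\gamma$, put $\theta=\bigl(\gamma/(1-20\gamma^{1/8})\bigr)^{1/2}$. Every integer $k\ge r/(1-\theta)$ has $d/k\ge\theta$ and so satisfies (2). This gives the upper bound.

For the lower bound, let $t=\lceil1/\gamma\rceil$, $d=\lfloor r/\sqrt t\rfloor-1$ and $k=r+d$. If $d\ge1$, then $td(d+1)\le r^2-2<k(r-1)$, and Theorem 7 gives a graph with $\chi_{eq}\ge r+\lfloor r/\sqrt t\rfloor$. Otherwise $r/\sqrt t<2$, and $tK_r$ suffices. ∎

## 5 Polyhedral consequences and conclusions

For a noncomplete graph $G$, Méndez-Díaz et al. (2008, Proposition 3) give the dimension of their equitable coloring polytope $\mathcal{ECP}(G)$ as $n^2-2n+|\mathscr A(G)|$. For the following graphs, the chromatic number determines this dimension to within one.

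**Corollary 13.** *Let $\chi(G)=r\ge2$. Suppose that $G=tH$ with $t\ge r$, or that the components of $G$ have at most $\gamma n$ vertices each, where $\gamma\le2(1-20\gamma^{1/8})/(r+1)^2$. Then $\chi_{eq}(G)\in\{r,r+1\}$, the set $\mathscr A(G)$ has no gaps, and*
$$\dim\mathcal{ECP}(G)=n^2-n+1-\chi_{eq}(G).$$

*Proof.* Let $k>r$. In the first case, $t(k-r)\ge r(k-r)\ge k-1$, so (1) holds. In the second, (2) holds because $d(d+1)/(r+d)^2$ increases with $d$. Hence $\mathscr A(G)$ contains $\{r+1,\dots,n\}$ and no number below $r$. ∎

In summary, for large $t$ and up to an additive constant, the worst-case cost of equity is about $r/t$ additional colors for $t$ copies of one $r$-colorable graph. For $t$ arbitrary $r$-colorable components of the same order, it is about $r/\sqrt t$. Corollary 6 gives the first quantity exactly. The exact value of the second remains open.
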